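# Accurate eigenpairs of symmetric integer matrices of bounded treewidth in almost quadratic time, and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Las Vegas algorithm which approximates the exact eigenpairs of an irreducible symmetric integer matrix of order $n$ and bounded treewidth, for example a tridiagonal or acyclic matrix, or one of fixed bandwidth. Nothing is assumed about the eigenvalue gaps, which for $p$-bit entries can be as small as $2^{-\Omega(n^2p)}$. For accuracy $2^{-t}$ and any fixed $\delta>0$, the expected cost is $O((n^2(p+t))^{1+\delta})$ bit operations. Each distinct eigenvalue is returned with small relative error, together with one eigenvector. The error in each component is small relative to the nearby components.

The same tools give two further results. For an arbitrary square integer matrix, a Monte Carlo algorithm computes one eigenvector per distinct eigenvalue, with small relative error in every component, in $O((n^{3.252}(p+t))^{1+\delta})$ bit operations. The zeros of a square-free integer polynomial of degree $d$ with $\tau$-bit coefficients can be isolated in $O((d\tau+d^2)^{1+\delta})$ bit operations.

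## 1. Introduction and Preliminaries

Let $A$ be a symmetric matrix of order $n\ge2$ with integer entries, $|a_{ij}|\le2^p$. We want to approximate the eigenvectors of $A$ itself, rather than those of a nearby matrix. Floating-point data can be scaled to integers, in which case $p$ includes the spread of the exponents. We assume that $A$ is irreducible, that is, its graph is connected. Otherwise the components are treated separately.

After a symmetric permutation,

$$
A=\begin{bmatrix}D&z\\ z^T&\alpha\end{bmatrix},\tag{1}
$$

where $\alpha$ is a scalar and $D$ is block diagonal with irreducible blocks. We call the last index the *head*. Writing each block of $D$ again in the form (1), down to blocks of order one, gives a *nested arrowhead form*. Its *height* $h$ is the number of levels, which is the height of the elimination tree [12].

An ordinary arrowhead matrix has height 2. Tridiagonal and acyclic matrices have forms of height $O(\log n)$. Matrices of bandwidth or treewidth $w$ have forms of height $O(w\log n)$, which for fixed $w$ can be found in nearly linear time [13, 14].

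For arrowhead matrices, Jakovčević Stor, Slapničar and Barlow [1] obtain the eigenvalues and all eigenvector components to high relative accuracy with $O(n^2)$ operations. Their method shifts and inverts, and raises the precision of just one entry of the inverse.

For the larger classes above, the known approaches have the following limits.

- Divide and conquer [2] and the MRRR algorithm [3] aim at small residuals and orthogonality. Their forward errors, like the convergence of iterative refinement [5], depend on the gaps. Gaps can be $2^{-\Omega(np)}$ for tridiagonal matrices and $2^{-\Omega(n^2p)}$ for acyclic matrices (Section 5). At a uniform precision which resolves such gaps, $n^2$ operations cost $\Omega(n^3p)$ and $\Omega(n^4p)$ bit operations, respectively.
- Tiny components have been computed accurately for special tridiagonal matrices [4].
- Exact methods begin by isolating the eigenvalues. The best bound known to us for isolating the zeros of an integer polynomial is $\tilde O(d^2\tau+d^3)$ [7, 8]. For the characteristic polynomial this is already $\tilde O(n^3p)$.

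We show that forward accuracy can be had at almost quadratic cost. Let $\varepsilon=2^{-t}$, where $p,t\ge1$ are integers, and put

$$
L=p+t+\lceil\log n\rceil+3 .
$$

Logarithms are binary and $\log^+=\max(\log,0)$. Note that $n$ and $\|A\|_2$ are at most $2^{L-4}$. For a unit vector $v$ define the *envelope*

$$
M_j=\max_i\ \varepsilon^{\operatorname{dist}(i,j)}\,|v_i|,
$$

where distance is taken in the graph of $A$. For each distinct eigenvalue we compute a vector $\tilde v$ such that, for an exact unit eigenvector $v$,

$$
|\tilde v_j-v_j|\le\varepsilon M_j,\qquad j=1,\dots,n.\tag{2}
$$

Since $M_j\le1$, this implies normwise accuracy, and hence orthogonality. It also resolves exponentially small components. For a tridiagonal matrix and $t\ge p+3$, every component which is not a strict local minimum of $|v|$ has relative error at most $\varepsilon$ (Section 6.1).

The expected cost is $O^*(h^3n^2L)$ (Theorem 6). Costs are bit operations on a random access machine. The notation $O^*(X)$ means that $O(X^{1+\delta})$ is attainable for every fixed $\delta>0$, and $\tilde O$ hides logarithmic factors. If the spectrum is simple, the output has about $n^2t$ bits. The cost is therefore almost optimal when the treewidth is bounded and $p=O(t)$.

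Three observations lead to this bound. First, a single component may need about $n^2L$ bits of precision, but the average component needs only $O(h^2L)$. This is a product argument of the kind used for aggregate root separation bounds [8]. Second, the modular composition method of Kedlaya and Umans [9] can be adapted to evaluate a polynomial with short coefficients at a very long number in almost linear time. Third, ill-conditioned zeros are few, and the factor formed by them can be refined without refining the other zeros.

We use the following known results.

**(F1)** Products and exact quotients of integer polynomials of degree $d$ with $\tau$-bit coefficients cost $\tilde O(d\tau+d^2)$. So do Taylor shifts by $O(\log d)$-bit numbers and, in expectation, Las Vegas greatest common divisors. Evaluation and interpolation over $\mathbb Z/r\mathbb Z$ at points with invertible differences take nearly linear time [10].

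**(F2)** Divide a complex polynomial of degree $K$ by a monic polynomial whose zeros lie in the unit disc. The coefficients of the quotient and remainder are at most $2^{O(K)}$ times the largest coefficient of the dividend. If that coefficient is at most $2^B$, they can be computed to within $2^{-B}$ at cost $\tilde O(K(K+B))$ [11].

**(F3)** Fix $m$ and $\delta>0$. A polynomial over $\mathbb Z/r\mathbb Z$ in $m$ variables, of degree less than $e$ in each, can be evaluated at $K$ points at cost $O((e^m+K)^{1+\delta}\log^{1+o(1)}r)$ [9, Section 4].

**(F4)** Let $F$ be monic of degree $N$, with zeros in the unit disc, and let $B\ge N\log(2N)$. Numbers $z_i$ for which all coefficients of $F-\prod(x-z_i)$ are at most $2^{-B}$ in modulus can be computed at cost $\tilde O(NB)$ [7].

Section 2 gives the basic algorithm, Section 3 its accuracy and cost, and Section 4 the complete method. Examples and applications follow in Sections 5 and 6. All theorems are proved in Appendix A.

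## 2. Basic shift-and-invert algorithm

Let $\lambda$ be an eigenvalue of $A$, with spectral projector $\Pi$. Let $\gamma$ be the smaller of 1 and the distance from $\lambda$ to the nearest different eigenvalue. Put $\kappa=2^{-(n+8)L}$. A shift $\sigma=\tilde\lambda+\mathrm i\eta$ is *admissible* for $\lambda$ if $\tilde\lambda$ is a real binary fraction, $\eta$ is a power of two, and

$$
\kappa\gamma/4\le\eta\le\kappa\gamma,\qquad|\tilde\lambda-\lambda|\le\kappa\eta .\tag{3}
$$

For every real $\theta$ we then have

$$
|\sigma-\theta|\ge\max\{\eta,\ |\lambda-\theta|/2\}.\tag{4}
$$

Let $b\in\{1,\dots,8n^2\}^n$. We approximate $\Pi b$ by

$$
y=\mathrm i\eta\,(\sigma I-A)^{-1}b .
$$

Each index $j$ is the head of exactly one block of the nested form. Let $B_j$ be the index set of this block, $s_j=|B_j|$, and $A_j$ the corresponding principal submatrix. Call $i$ an *ancestor* of $j$ if $j\in B_i\setminus\{i\}$. Every index lies in at most $h$ blocks, so

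$$
\sum_{i\in B_j}s_i\le hs_j .\tag{5}
$$

Treat $b$ as column 0 of $A$, and put $y_0=\mathrm i\eta$. Let $N_j$ consist of 0 and the neighbors of $B_j$ outside $B_j$. These neighbors are ancestors of $j$, so $|N_j|\le h$. Define the integer polynomials

$$
\chi_j(x)=\det(xI-A_j),\qquad
\nu_{ji}(x)=e_j^T\operatorname{adj}(xI-A_j)\,A_{B_j,i}\quad(i\in N_j).
$$

The rows $B_j$ of $(\sigma I-A)y=y_0b$ give

$$
y_j=\sum_{i\in N_j}c_{ji}\,y_i,\qquad c_{ji}=\frac{\nu_{ji}(\sigma)}{\chi_j(\sigma)}.\tag{6}
$$

For a shaft index of an arrowhead matrix, (6) is the usual eigenvector formula apart from the tiny term $i=0$. The polynomials do not depend on $\lambda$, so they are shared by all eigenvectors.

**Theorem 1.** *All polynomials $\chi_j$ and $\nu_{ji}$ can be computed exactly at cost $\tilde O(h^3n^2L)$.*

Algorithm 1 evaluates (6). The number $\ell_j$ bounds the bits lost at index $j$, and the precision at $j$ covers all losses inside $B_j$.

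**Algorithm 1.** $\tilde v=\mathbf{vect}(\sigma,b)$

1. For each $j$, find an integer $\ell_j$ with
$$0\le\ell_j-\log^+(1/|\chi_j(\sigma)|)-6s_jL\le3 .$$
2. Set $\pi_j=\sum_{i\in B_j}\ell_i$ and $u_j=2^{-\pi_j-7L}$.
3. Compute each $c_{ji}$ with absolute error at most $u_j$.
4. Evaluate (6), ancestors first. At index $j$, round the operands to floating-point numbers with $O(\pi_j)$ bits and work at that precision, so that each term suffers a relative perturbation of at most $u_j$.
5. Let $w=\operatorname{Re}\tilde y$. If the computed norm of $w$ is below $3/4$, report failure. Otherwise return $w/\|w\|_2$. Carry out this step with relative errors at most $2^{-2L}$.

## 3. Accuracy and cost of the algorithm

### 3.1. Accuracy of the eigenvectors

**Theorem 2.** *Let $\sigma$ be admissible for $\lambda$. If $\|\Pi b\|_2\ge1$, Algorithm 1 does not fail. Whenever it does not fail, $\Pi b\ne0$ and (2) holds with $v=\Pi b/\|\Pi b\|_2$.*

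### 3.2. Total precision

Let $\lambda_k$ run over the distinct eigenvalues, with admissible shifts $\sigma_k$. Write $\ell_{jk}$ and $\pi_{jk}$ for the corresponding numbers in Algorithm 1. The loss $\ell_{jk}$ is large when $\lambda_k$ is close or equal to an eigenvalue of $A_j$. Integrality limits the sum of these losses.

**Theorem 3.** *For every $j$ we have $\sum_k\ell_{jk}=O(ns_jL)$. Consequently*

$$
\sum_{j,k}\pi_{jk}=O(h^2n^2L).
$$

### 3.3. Evaluation in mixed precision

With Horner's rule, each bit counted in Theorem 3 would cost a factor equal to the degree. Fast multipoint evaluation removes this factor only when many points need the same precision. The next theorem removes it in general. Evaluation at a point is the case of a linear modulus.

**Theorem 4.** *Let $\phi\in\mathbb Z[x]$ have degree at most $d$ and coefficients of modulus at most $2^\tau$, where $\tau\ge d\ge1$. Let $w_1,w_2,\dots$ be finitely many monic complex polynomials of degrees $d_i\ge1$, given in binary, with zeros in the unit disc. Let $P_i\ge\tau$. Then all remainders $\phi\bmod w_i$ can be computed, with coefficient errors at most $2^{-P_i}$, at total cost*

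$$
O^*\Big(d\tau+\sum_id_iP_i\Big).
$$

### 3.4. Accuracy of the eigenvalues

Let $\phi\in\mathbb Z[x]$ be square-free, and let $f$ be $\phi$ divided by its leading coefficient. For polynomials, write $\|F\|=\max_{|x|\le1}|F(x)|$.

Algorithm 2 keeps an approximation $\tilde g$ to the factor of $f$ formed by the zeros not yet found. The precision doubles in each round, while the bound on the degree of $\tilde g$ halves.

**Algorithm 2.** $\mathbf{zeros}(\phi,\tau)$

Set $T=\tau$ and $\tilde g=f$. While $N=\deg\tilde g>0$, repeat the following steps.

1. Let $F=\tilde g^3+2^{-T}(f\bmod\tilde g^3)$.
2. Find $z_1,\dots,z_{3N}$ with $\|F-\prod(x-z_i)\|\le2^{-39T}$.
3. Discard every $z_i$ with $|\tilde g(z_i)|>2^{-4T}$.
4. Among the others, output those with $|f'(z_i)|\ge2^{-2T}$.
5. Let $\tilde g$ be the product of $x-z_i$ over the remaining points. Then double $T$.

The tests use values with error at most $2^{-5T}$. Whenever $\tilde g$ is formed, it is rounded to a monic polynomial with $O(T)$-bit coefficients, with error at most $2^{-27T}$ in norm.

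**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $\phi$ be square-free of degree $d\ge1$, with integer coefficients of modulus at most $2^\tau$, where $\tau\ge C_0d\log(2d)$. Suppose its zeros lie in $|x|\le1/8$. Then Algorithm 2 returns exactly one approximation to each zero $\xi$, with error at most $2^{-\tau}\gamma(\xi)$. Here $\gamma(\xi)$ is the smaller of 1 and the distance to the nearest other zero. The cost is $O^*(d\tau)$.*

## 4. Final algorithm

**Algorithm 3.** $\mathbf{nesteig}(A,t)$

1. Choose $b$ uniformly from $\{1,\dots,8n^2\}^n$, and compute all $\chi_j$ and $\nu_{ji}$. The outermost block gives the characteristic polynomial $\chi$.
2. Compute $\psi=\chi/\gcd(\chi,\chi')$.
3. Apply Algorithm 2 to $\psi(2^Lx)$ with $\tau=CnL$, where $C$ is a sufficiently large absolute constant. Form admissible shifts $\sigma_k$ from its output.
4. Run Algorithm 1 for all shifts together. Evaluate each polynomial at all shifts by Theorem 4.
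5. If any run fails, start again.

**Theorem 6.** *Let $A$ be an irreducible symmetric integer matrix with $|a_{ij}|\le2^p$, given in a nested arrowhead form of height $h$. Algorithm 3 returns every distinct eigenvalue with relative error at most $\varepsilon$. For each of them it returns a vector $\tilde v$ which satisfies (2) for an exact unit eigenvector $v$. The output is always correct, and the expected cost is $O^*(h^3n^2L)$. For fixed treewidth the expected cost is $O^*(n^2(p+t))$.*

**Remark 1.** The theorem has three limits. For a multiple eigenvalue it gives one eigenvector and not a basis of the eigenspace. A component far below its envelope, such as an exact zero, need not have small relative error; Section 6.2 removes this limit at a higher cost. Finally, the cost is amortized over all eigenpairs, whereas [1] computes each pair separately in $O(n)$ operations.

**Remark 2.** The cost bounds are asymptotic. The constants in (F3) and (F4) are large, and the algorithms have not been implemented.

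## 5. Examples

**Example 1.** We construct an acyclic matrix with simple spectrum and a gap of size $2^{-\Omega(n^2p)}$. For nonsymmetric matrices, gaps of this order were obtained in [17].

Let $m,K\ge2$. Let $C$ be upper bidiagonal of order $m$, with diagonal entries 1 and superdiagonal entries $-K$. The tridiagonal matrix $J=C^TC$ has determinant 1. Its least eigenvalue satisfies $\mu\le K^{-2(m-1)}\le1/4$.

Extend the path of $J$ by $m$ new vertices, and attach a leaf to each of them. Give all new edges weight 1 and all new vertices diagonal entry 0. The resulting matrix $S$ has determinant $\pm1$.

Extend the unit eigenvector $x$ of $J$ for $\mu$ by putting $-x_m$ on the first leaf and zero elsewhere. Its image under $S$ has norm $\mu$. Hence $S$ has an eigenvalue $\lambda$ with $0<|\lambda|\le\mu$. On the new part of the path, the components $r_i$ of a unit eigenvector for $\lambda$ satisfy

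$$
(\lambda-1/\lambda)r_i=r_{i-1}+r_{i+1},\qquad r_{m+1}=0 .
$$

Backward induction gives $|r_i|\le2|\lambda||r_{i-1}|$, so $|r_m|\le(2\mu)^m$.

Join two copies of $S$ by a unit edge between their last path vertices. This gives an acyclic matrix $A$ of order $n=6m$ with entries at most $K^2+1$ in modulus. The subspaces which are even and odd under exchange of the copies each contain an eigenvector whose eigenvalue is within $(2\mu)^m$ of $\lambda$.

All eigenvalues are simple. Indeed, $\det A=\pm1$, and at a nonzero eigenvalue elimination of the leaves gives an irreducible tridiagonal system. Thus $A$ has a nonzero gap of at most $2(2\mu)^m=2^{-\Omega(n^2p)}$.

For $t=O(p)$, Algorithm 3 computes all eigenpairs of this matrix at a cost close to the number of bits needed to resolve this one gap.

**Example 2.** Let $A$ be tridiagonal with unit off-diagonal entries and diagonal $(0,K,\dots,K,0)$, where $K=2^p\ge8$. By Gershgorin's theorem, exactly two eigenvalues lie in $[-1,1]$. Their eigenvectors are even and odd under reversal, and decay geometrically from both ends to size $2^{-\Omega(np)}$ in the middle. The gap is also $2^{-\Omega(np)}$. Any rotation of this pair has tiny residuals, so backward stability does not identify it. Algorithm 3 returns the even and the odd vector, including their tails.

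## 6. Applications

### 6.1. Tridiagonal matrices

Let $A$ be irreducible and tridiagonal. Take $t\ge p+3$, which does not change the order of the cost. Put $v_0=v_{n+1}=0$ and $m_j=\max(|v_j|,|v_{j+1}|)$.

The off-diagonal entries are nonzero integers and $|\lambda|\le3\cdot2^p$. The three-term recurrence therefore shows that consecutive $m_j$ differ by a factor of at most $2^{p+3}$. Hence $M_j\le\min(m_{j-1},m_j)$, and (2) gives

$$
|\tilde v_j-v_j|\le\varepsilon\max\{|v_j|,\ \min(|v_{j-1}|,|v_{j+1}|)\}.
$$

The spectrum is simple, so this is a complete eigenvalue decomposition, at expected cost $O^*(n^2(p+t))$. The first and last components always have relative error at most $\varepsilon$. In particular, all associated Gauss quadrature weights are obtained to high relative accuracy.

### 6.2. All components, for arbitrary matrices

At a higher cost, the componentwise guarantee of [1] holds without structure or symmetry.

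**Theorem 7.** *Let $A$ be any square integer matrix of order $n$, with $|a_{ij}|\le2^p$ and $Z$ nonzero entries. A Monte Carlo algorithm returns, with probability at least $3/4$, all distinct eigenvalues and one unit eigenvector for each. Every eigenvalue and every component has relative error at most $\varepsilon$, so zeros are returned exactly. The cost is*

$$
O^*\big(n^2L\,\min\{n+Z,\ n^{1.252}\}\big).
$$

The closest bound known to us is $\tilde O(n^{\omega+3}p+n^4p^2+n^\omega t)$, where $\omega$ is the exponent of matrix multiplication [6]. That algorithm controls absolute errors, and it also gives the full Jordan form, which ours does not.

### 6.3. Isolating the zeros of a polynomial

A change of variable removes the restriction on the zeros in Theorem 5. The result improves the bound $\tilde O(d^2\tau+d^3)$ of [7, 8] by almost a factor $d$ when $\tau$ is at most polynomial in $d$.

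**Theorem 8.** *Let $\phi\in\mathbb Z[x]$ be square-free of degree $d\ge2$, with coefficients of modulus at most $2^\tau$. Then $d$ disjoint discs, each containing one complex zero of $\phi$, can be computed deterministically at cost $O^*(d\tau+d^2)$.*

## Appendix A. Proofs

### Proof of Theorem 1

For $|x|\le2^{L-1}$ we have $\|xI-A_j\|_2\le2^L$. The columns of $A$, including $b$, have norm at most $2^{3L-1}$. Hence

$$
|\chi_j(x)|,\ |\nu_{ji}(x)|\le2^{3s_jL}.\tag{7}
$$

By Cauchy's estimate, the coefficients obey the same bound. They can therefore be read off from the values at $X=2^{4nL}$.

For an ancestor $i$ of $j$, and for $k$ equal to 0 or an ancestor of $j$, put

$$
U^{(j)}_{ik}=A_{i,B_j}(XI-A_j)^{-1}A_{B_j,k}.
$$

Let $c$ run over the heads of the blocks directly inside $B_j$. Put $W=\sum_cU^{(c)}$, $\Delta=\prod_c\chi_c(X)$ and $\rho=X-a_{jj}-W_{jj}$. Block elimination gives

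$$
\chi_j(X)=\rho\Delta,\qquad\nu_{jk}(X)=(a_{jk}+W_{jk})\Delta,
$$

$$
U^{(j)}_{ik}=W_{ik}+(a_{ij}+W_{ij})(a_{jk}+W_{jk})/\rho .
$$

A partial sum or product over blocks of total order $s$ involves fractions with $O(snL)$ bits. If sums and products are formed in balanced binary trees, index $j$ costs $\tilde O(h^2s_jnL)$. By (5), $\sum_js_j\le hn$, and the bound follows. $\square$

### Proof of Theorem 2

Write $\Pi b=\alpha v$, where $\alpha\ge0$ and $v$ is a unit eigenvector. Since the graph is connected,

$$
M_j\ge\varepsilon^{n-1}n^{-1/2}\ge2^{-nL}.
$$

By (3), $|\mathrm i\eta/(\sigma-\lambda)-1|\le\kappa$. By (3) and (4), $|\mathrm i\eta/(\sigma-\lambda')|\le2\kappa$ for every other eigenvalue $\lambda'$. Thus, for every $j$,

$$
\|y-\alpha v\|_2\le2\kappa\|b\|_2\le2^{-5L}M_j .\tag{8}
$$

In particular, $|y_i|\le2^{3L}M_i$. This also holds for $i=0$ if we set $M_0=2^{-nL}$.

Since $B_j$ is connected, its neighbors are within distance $s_j$ of $j$. Hence

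$$
M_i\le2^{s_jL}M_j\qquad(i\in N_j).\tag{9}
$$

We show by induction, ancestors first, that

$$
|\tilde y_j-y_j|\le2^{\ell_j-\pi_j-3L}M_j .\tag{10}
$$

An ancestor $i$ of $j$ satisfies $\pi_i-\ell_i\ge\pi_j$, and $y_0$ is exact. So for $i\in N_j$,

$$
|\tilde y_i-y_i|\le2^{-\pi_j-3L}M_i,\qquad|\tilde y_i|\le2^{3L+1}M_i .
$$

Put $G=2^{\ell_j-3s_jL}\ge1$. By (7), $|c_{ji}|\le G$. The inherited error, the coefficient error and the rounding error in term $i$ of (6) add up to at most

$$
G\,2^{-\pi_j-3L}M_i+3Gu_j2^{3L+1}M_i\le2G\,2^{-\pi_j-3L}M_i .
$$

There are at most $h$ terms, and $2h\le2^L$. Together with (9), this proves (10).

Since $\pi_j\ge\ell_j$, (8) and (10) give $|w_j-\alpha v_j|\le2^{1-3L}M_j$. Hence

$$
\big|\,\|w\|_2-\alpha\,\big|\le\sqrt n\,2^{1-3L}.
$$

If $\alpha\ge1$, the algorithm therefore does not fail. If it does not fail, then $\|w\|_2\ge1/2$ and $\alpha>0$. Using $|v_j|\le M_j$, we get

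$$
\big|w_j/\|w\|_2-v_j\big|\le4(1+\sqrt n)2^{-3L}M_j\le2^{-2L}M_j .
$$

The rounding in step 5 adds at most $2^{1-2L}M_j$, and (2) follows. $\square$

### Proof of Theorem 3

Let $\theta$ run over the eigenvalues of $A_j$, with multiplicity. The product of all nonzero differences $\lambda_k-\theta$ is an algebraic integer fixed by every Galois automorphism. It is therefore a nonzero integer. It has at most $ns_j$ factors, each of modulus at most $2^L$, so

$$
\sum_\theta\ \sum_{k:\,\lambda_k\ne\theta}\log^+\frac1{|\lambda_k-\theta|}\le ns_jL .\tag{11}
$$

Now

$$
\sum_k\log^+\frac1{|\chi_j(\sigma_k)|}\le\sum_{\theta,k}\log^+\frac1{|\sigma_k-\theta|}.
$$

By (4) and (11), the pairs with $\lambda_k\ne\theta$ contribute at most $ns_j(L+1)$.

Each $\theta$ equals at most one $\lambda_k$. Such a pair contributes at most

$$
\log(1/\eta_k)\le(n+8)L+2+\log(1/\gamma_k).
$$

The last term is bounded by the inner sum in (11) for this $\theta$. These pairs therefore also contribute $O(ns_jL)$, which proves the first claim. Applying (5) twice gives the second. $\square$

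### Proof of Theorem 4

Fix an integer $m$. Constants in this proof may depend on $m$. Let $e=\lceil(d+1)^{1/m}\rceil$. As in [9], write the exponents of $\phi$ in base $e$. This gives an $m$-variate polynomial $\Phi$ with the same coefficients, of degree less than $e$ in each variable, such that

$$
\phi(x)=\Phi(x,x^e,\dots,x^{e^{m-1}}).
$$

Consider one modulus $w$,of degree $N$ and with requested precision $P$. If $N>d$, the remainder is $\phi$, so assume $N\le d$. With $y_l=x^{e^l}\bmod w$ we have

$$
\phi\bmod w=\Phi(y_0,\dots,y_{m-1})\bmod w .
$$

By (F2), the coefficients of $y_l$ are at most $2^{O(d)}$. The total degree of $\Phi$ is less than $me$, so errors in the $y_l$ are magnified by at most $2^{O(\tau+ed)}$ in the result. It suffices to have approximations $\tilde y_l$ with $O(eP)$ fractional bits.

Repeated squaring modulo $w$ takes $O(\log d)$ steps and loses $O(d)$ bits in each. It gives the $\tilde y_l$ at cost $\tilde O(eNP)$. The final division costs $\tilde O(e^2NP)$. It remains to expand $\Phi(\tilde y_0,\dots,\tilde y_{m-1})$, which we do exactly.

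Cut the real and imaginary parts of the coefficients into digits in base $2^\tau$. Then

$$
\tilde y_l=Y_l(x,\mathrm i,2^{-\tau}),
$$

where $Y_l$ is an integer polynomial in three variables. Its coefficients have $O(\tau)$ bits, and its degrees are at most $N-1$, $1$ and $O(eP/\tau)$.

The degrees of $H=\Phi(Y_0,\dots,Y_{m-1})$ are at most $me$ times larger. Kronecker substitution encodes $H$ without loss as a univariate polynomial of degree less than $K=O(e^4NP/\tau)$. Its coefficients have $O(e(\tau+\log K))$ bits. Apply the same substitution to the $Y_l$.

Do this for every modulus $w_i$, obtaining $H_i$ and $K_i$. Choose a prime larger than all $K_i$. Let $r$ be its least power exceeding twice the coefficient bound for all $H_i$. Working modulo $r$, proceed as follows.

1. For each $i$, evaluate its polynomials $Y_l$ at $0,\dots,K_i-1$.
2. Evaluate $\Phi$ at all $\sum_iK_i$ resulting points, in one call to (F3).
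3. Interpolate each $H_i$.

This recovers every $H_i$ over $\mathbb Z$. Substituting $\mathrm i$ and $2^{-\tau}$ requires only shifts and additions. By (F1) and (F3), the total cost is

$$
O^*\Big(\big(e^m+\sum_iK_i\big)e\tau\Big)=O^*\Big(e^5\big(d\tau+\sum_id_iP_i\big)\Big).
$$

Since $e^5=O(d^{5/m})$, a sufficiently large fixed $m$ gives the result. $\square$

### Proof of Theorem 5

Choose $C_0$ so large that every factor $2^{O(d)}$ below is less than $2^{T/2}$.

For a zero $\xi$ put $\beta(\xi)=-\log|f'(\xi)|$. Distances between zeros are less than 1, so $\beta(\xi)\ge0$ and $\gamma(\xi)\ge2^{-\beta(\xi)}$. The discriminant of $\phi$ is a nonzero integer, which gives

$$
\sum_\xi\beta(\xi)\le2d\tau .\tag{12}
$$

We show that each round starts with a factorization $f=gq$ into monic polynomials such that:

- the zeros of $q$ are those already found, and they satisfy $\beta\le T+2$;
- $\deg g=\deg\tilde g=N$, and $\|\tilde g-g\|\le2^{-13T}$;
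- $NT\le4d\tau$.

Initially this holds with $g=f$ and $q=1$.

*The two factors cannot both be small.* Put

$$
a(x)=\sum_{q(\xi)=0}\frac{q(x)}{(x-\xi)f'(\xi)},\qquad c=\frac{1-ag}{q}.
$$

Since $ag=1$ at the zeros of $q$, both are polynomials. Estimating them on $|x|=1$ gives

$$
ag+cq=1,\qquad\|a\|,\|c\|\le2^{2T}.\tag{13}
$$

*Steps 1–3 refine $g$.* By Rouché's theorem, the zeros of $\tilde g$ lie in $|x|<1/4$. Write $f=Q\tilde g^3+R$. By (F2), $\|Q\|,\|R\|\le2^{O(d)}$. Rouché's theorem then places the zeros of $F$ and of $\tilde F=\prod(x-z_i)$ in $|x|<1/2$.

Let $e=\tilde g-g$. From $F=2^{-T}f+(1-2^{-T}Q)\tilde g^3$ we obtain

$$
\tilde F=gu+E,\qquad\|E\|\le3\cdot2^{-39T},
$$

where

$$
u=2^{-T}q+(1-2^{-T}Q)(g^2+3ge+3e^2).
$$

The set $\Omega=\{x:|g(x)|<2^{-3T}\}$ lies in $|x|<1/4$. On its closure, (13) gives $|q|\ge2^{-2T-1}$, and therefore $|u|\ge2^{-4T}$. On its boundary,

$$
|E/(gu)|\le3\cdot2^{-32T}.
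$$

Thus $\tilde F$ has exactly $N$ zeros in $\Omega$. At these zeros $|g|\le3\cdot2^{-35T}$, and at the others $|g|\ge2^{-3T}$. Step 3 therefore keeps precisely the zeros in $\Omega$. Let $g^*$ be the monic polynomial with these zeros.

For $|x|=1$, the argument principle and integration by parts give

$$
\frac{g^*(x)}{g(x)}=\exp\left(\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\ln\Big(1+\frac{E(z)}{g(z)u(z)}\Big)\frac{dz}{x-z}\right).
$$

A line meets $\partial\Omega$ in at most $2N$ points, so its length is $O(N)$ by Crofton's formula. It follows that

$$
\|g^*-g\|\le2^{-31T}.\tag{14}
$$

*Step 4 finds the well-conditioned zeros.* Let $G$ be monic of degree at most $d$, and let its zeros and the point $y$ lie in $|x|\le1/4$. We use two elementary facts.

(a) If $G'(y)\ne0$, then $G$ has a zero within $d|G(y)/G'(y)|$ of $y$.

(b) If two zeros of $G$ are within $\rho$ of $y$, then $|G'(y)|\le d\rho$.

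On the same disc we have $|q|\le1$, $|q'|\le d$, $|f''|\le d^2$ and $|(g^*-g)'|\le2^{1-31T}$.

Suppose that $z$ is output. Then $|f'(z)|\ge2^{-2T-1}$ and, by (14), $|g(z)|\le2^{-31T}$. From $f'=g'q+gq'$ we get $|g'(z)|\ge2^{-2T-2}$. By (a), some zero $\xi$ of $g$ satisfies

$$
|z-\xi|\le2^{-28T},\qquad\beta(\xi)\le2T+2 .\tag{15}
$$

By (b), applied to $g^*$, two outputs cannot correspond to the same $\xi$. Also, (15) implies the stated error bound $2^{-\tau}\gamma(\xi)$.

Conversely, let $\xi$ be a zero of $g$ with $\beta(\xi)\le2T-1$. Then $|(g^*)'(\xi)|\ge2^{-2T}$. By (a), $g^*$ has a zero within $2^{-28T}$ of $\xi$. This zero passes the test in step 4. It corresponds to $\xi$ because $\gamma(\xi)\ge2^{-2T}$.

*Step 5 restores the invariant.* Move the newly found zeros from $g$ to $q$. Before rounding, the new $\tilde g$ is $g^*$ divided by the linear factors of the outputs. By (14) and (15), on $|x|=1$ it differs from the new $g$ by at most $2^{O(d)}2^{-28T}$. After rounding, the error is at most $2^{-26T}$.

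Every remaining zero has $\beta>2T-1\ge T$. By (12), the new degree satisfies $N\cdot2T\le4d\tau$. Thus the invariant holds with $2T$ in place of $T$.

*Cost.* The invariant allows only $O(\log(2d))$ rounds. The remainder and the values of $f'$ cost $O^*(d\tau+NT)$ by Theorem 4. The values of $\tilde g$ cost $O^*(NT)$, by the same theorem applied to its scaled real and imaginary parts. Steps 2 and 5 cost $\tilde O(NT)$, by (F4) and fast multiplication. Since $NT\le4d\tau$, the total is $O^*(d\tau)$. $\square$

### Proof of Theorem 6

Step 1 is covered by Theorem 1. Step 2 has expected cost $\tilde O(n^2L)$ by (F1).

The polynomial $\psi(2^Lx)$ has $O(nL)$-bit coefficients, and its zeros lie in $|x|\le1/8$. For large $C$, Theorem 5 gives, after rescaling and taking real parts,

$$
|\tilde\lambda_k-\lambda_k|\le\kappa^2\gamma_k/4
$$

at cost $O^*(n^2L)$. These approximations determine each $\gamma_k$ to within a factor $1\pm\kappa^2$. We can therefore choose $\eta_k$ satisfying (3).

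The product of the distinct nonzero eigenvalues is a nonzero integer, so each has modulus at least $2^{-nL}$. A zero eigenvalue is thus recognized exactly, and the others have relative error at most $\varepsilon$.

In step 4, apply Theorem 4 to $\chi_j(2^Lx)$ and $\nu_{ji}(2^Lx)$ at the points $2^{-L}\sigma_k$. Here $d=s_j$ and $\tau=4s_jL$.

To find the $\ell_{jk}$, start at precision $\tau$. Double the precision at each point until the computed value exceeds four times its error bound. By Theorem 3, this takes $O(\log n)$ rounds, each of cost $O^*(ns_jL)$.

The coefficients $c_{ji}$ and the sums (6) require $O(\pi_{jk})$ bits. Only the leading bits of longer operands are read. Each index has at most $h+1$ polynomials, so step 4 costs

$$
O^*\Big(h\sum_j\big(s_j^2L+\sum_k\pi_{jk}\big)\Big)=O^*(h^3n^2L).
$$

Theorem 2 shows that every returned vector satisfies (2). It remains to bound the probability of failure.

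Fix a unit eigenvector $v$ for each $\lambda_k$. Some component satisfies $|v_i|\ge n^{-1/2}$. Given the other entries of $b$, at most $2\sqrt n+1\le3n$ values of $b_i$ give $|v^Tb|<1$. Hence, with probability at least $5/8$, we have $\|\Pi_kb\|_2\ge1$ for all $k$. The expected number of trials is less than two. $\square$

### Proof of Theorem 7

Compute the minimal polynomial $f$ of $A$ by the Monte Carlo algorithm of [15], at cost $O^*(n^{2.7}L)$ and with failure probability at most $1/16$. Assume that it is correct, and let $\psi$ be its square-free part. Choose $b$ as in Algorithm 3, and put

$$
q(x,y)=\frac{f(x)-f(y)}{x-y},\qquad g(x)=q(x,A)b\in\mathbb Z[x]^n .
$$

Then $(xI-A)g(x)=f(x)b$. So $g(\lambda_k)$ is an eigenvector unless it vanishes. By minimality of $f$, $q(\lambda_k,A)\ne0$. The probability that some $g(\lambda_k)$ vanishes is therefore at most $1/(8n)\le1/16$.

*Computing $g$.* The component $g_j$ is the polynomial part of

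$$
f(x)\sum_{i<n}(A^ib)_j\,x^{-i-1}.
$$

Its coefficients have $O(nL)$ bits. Given the vectors $A^ib$, all components cost $\tilde O(n^3L)$. Repeated multiplication gives these vectors at cost $\tilde O((n+Z)n^2L)$.

For dense matrices, let $s_0$ be a power of two of order $n^{3/4}$. The matrices $A,A^2,A^4,\dots,A^{s_0}$ cost $O^*(n^{\omega+3/4}L)$, where $\omega<2.38$. The vectors $A^ib$ with $s_0\mid i$ cost $\tilde O(n^{3.25}L)$ by repeated multiplication.

For $s=s_0/2,\dots,1$, multiply the vectors with $2s\mid i$ by $A^s$. Cut their entries into pieces of $sL$ bits. The task becomes the product of an $n\times n$ matrix and an $n\times O(n^2/s^2)$ matrix, both with $O(sL)$-bit entries.

This splits into $O(s^2)$ products of an $m\times m$ matrix and an $m\times m^2$ matrix, where $m=\lceil n/s\rceil$. Each takes $O(m^{3.252})$ arithmetic operations [16]. The stage therefore costs

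$$
O^*\big(s^3(n/s)^{3.252}L\big)\le O^*(n^{3.252}L).
$$

*Evaluating $g$.* Theorem 5, with $\tau$ a large constant times $n^2L$, gives all eigenvalues to $Cn^2L$ bits for any required constant $C$. The cost is $O^*(n^3L)$. Their relative accuracy follows as in Theorem 6.

For each $j$ compute $r_j=\psi/\gcd(\psi,g_j)$. At each $\lambda_k$, exactly one of $g_j$ and $r_j$ is nonzero.

For either polynomial, the product of its nonzero values at the $\lambda_k$ is a nonzero integer, by Galois invariance. Each value is at most $2^{O(nL)}$ in modulus. Hence the sum of $\log^+(1/|\text{value}|)$ over the nonzero values is $O(n^2L)$.

Evaluate both polynomials by Theorem 4, starting at precision of order $nL$. At each point, double the precision until one value is known with relative error $2^{-L}$. If this value belongs to $r_j$, then $g_j(\lambda_k)=0$. There are $O(\log n)$ rounds, each with total precision $O(n^2L)$. So all $n$ components cost $O^*(n^3L)$.

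Normalization multiplies the componentwise relative error by at most 8. Finally, stop the computation when it exceeds a sufficiently large multiple of its expected cost. The total failure probability is then at most $1/4$. $\square$

### Proof of Theorem 8

Let $S=\max_{[-1,1]}|\phi|$. By Bernstein's inequality, one of the points $\cos(\pi i/(4d))$, $0\le i\le4d$, satisfies $|\phi|\ge(1-\pi/8)S$.

Round these points to $O(\log d)$ bits within $[-1,1]$. By Markov's inequality, this can be done so that the values change by at most $S/10$. Evaluate $\phi$ exactly at the rounded points by Theorem 4, at cost $O^*(d\tau+d^2)$. The largest value gives a point $a$ with $|\phi(a)|\ge S/2$.

Markov's inequality also gives $|\phi^{(k)}(a)|\le d^{2k}S$. Since $\exp(1/4)-1<1/2$, the Taylor series at $a$ shows that no zero lies within $1/(4d^2)$ of $a$.

Choose a power of two $\rho$ with $1/(64d^2)<\rho\le1/(32d^2)$. After clearing denominators,

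$$
y^d\phi(a+\rho/y)
$$

is a square-free integer polynomial of degree $d$ whose coefficients have $\tau'=\tau+O(d\log d)$ bits. It is computed at cost $\tilde O(d\tau')$ by (F1). Its zeros $y=\rho/(\xi-a)$ satisfy

$$
2^{-O(\tau')}\le|y|\le1/8,
$$

where the lower bound follows from Cauchy's bound on $|\xi|$.

Near these zeros, the inverse substitution distorts distances by at most $2^{O(\tau')}$. Apply Theorem 5 with a sufficiently large constant times $\tau'$, and map back. At cost $O^*(d\tau')$, each zero of $\phi$ is obtained to within $1/16$ of its distance from the nearest other zero.

Around each approximation, take a disc whose radius lies between $1/5$ and $1/4$ of the distance to the nearest other approximation. These discs are disjoint, and each contains its zero. $\square$
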